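# Instrumental Variables from Repeated Draws with Arbitrarily Confounded Odds

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what the same-sex siblings instrument identifies when it is not independent of potential outcomes and treatments. I assume that each family's births are independent draws with a family-specific probability of a boy, which may depend on potential quantities in any way. Under monotonicity in the same-sex indicator and an exclusion restriction, the sex of the third child point identifies the share of untreated compliers. I derive the sharp identified set for their average effect in closed form, for bounded outcomes and arbitrary covariates. It needs no sensitivity parameter, and its width is at most the correlation between the first two sexes divided by that share. I give confidence intervals that are valid in finite samples.

I then classify designs with a binary outcome in which treatment responds to $k\geq2$ observed draws from a finite set. When the instrument is in fact valid, the best confounding-robust interval for a smoothly weighted average effect shrinks at rate $N^{-1/2}$, at rate $N^{-1/4}$, or not at all. A finite algorithm finds the response types for which the first rate is possible.

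## 1 Introduction

Breakdown analysis reports how much confounding of an instrument would overturn a conclusion. Picchetti (2025) carries it out for Angrist and Evans (1998), who instrument having a third child with the first two being of the same sex. He estimates that the negative effect on mothers' employment loses its sign once the assignment probability may move by 0.004. This leaves open whether the instrument is that confounded, and what can be learned if it is.

In this paper I show that the data speak to both questions, because the instrument is built from repeated draws. Suppose every family has its own coin, with a bias that may be related to earnings, health or the taste for children in any way. Independence then fails, but two facts survive. First, sequences with the same number of boys are equally likely within a family. Second, differences among coins can only make the sexes of siblings positively correlated.

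The first fact point identifies the share of untreated compliers and the distribution of their treated outcome. The second bounds the distribution of their untreated outcome. Theorem 1 shows that, under monotonicity and exclusion, this is everything that complete birth histories reveal about their average effect. The identified set satisfies

$$\text{width}\ \leq\ \frac{\text{correlation between the sexes of the first two children}}{\text{share of untreated compliers}} .$$

Both quantities on the right are identified. A conclusion can therefore survive every degree of confounding of the coins, even with a small first stage.

The model restricts the form of confounding and leaves its strength free. It neither implies nor is implied by the $c$-dependence assumption in Picchetti (2025).

I next ask which other instruments behave this way. For binary outcomes and a fixed number of observed draws from a finite set, Theorems 3 and 4 give a complete answer at the level of rates. Every binary instrument with a monotone response admits a positively weighted complier effect with robust intervals of length $N^{-1/2}$ when independence holds. A count of successes with unrestricted response thresholds admits none, and its best rate is $N^{-1/4}$.

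**Related Literature:** The paper draws on three lines of work. The first is sensitivity analysis for instrument independence. Picchetti (2025, 2026) uses the $c$-dependence and breakdown frontiers of Masten and Poirier (2018, 2020). Diegert, Masten and Poirier (2026) and Olivas-Martinez and Tchetgen Tchetgen (2026) obtain sharp bounds on average effects. Small and Rosenbaum (2008) show that weak instruments are sensitive to small biases. These analyses are indexed by a bound on confounding, which Theorem 1 does not require.

The second is identification with contaminated data (Horowitz and Manski, 1995; Hotz, Mullin and Sanders, 1997; Lee, 2009), from which I take the trimming step in Theorem 1. The closest method is that of Gerard, Rokkanen and Rothe (2020), who infer the share of manipulating units in a regression discontinuity design from a jump in a density. Proposition 1 adapts their idea.

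The third is identification from repeated or multiple causes. Lemma 1 uses a permutation argument in the tradition of Chamberlain (1980), Altonji and Matzkin (2005) and Borusyak and Hull (2023). That argument alone is not enough here: the instrument is symmetric in the first two births, and the third is seen only under treatment. Zheng, D'Amour and Franks (2021) show that a factor model for multiple treatments limits confounding bias. The rate $N^{-1/4}$ is familiar from mixtures (Chen, 1995), and the condition that avoids it is a form of Neyman's (1959) orthogonality. Family-specific sex probabilities are a classical model whose empirical importance is still debated (Edwards, 1958; Zietsch et al., 2020; Wang et al., 2025; Hjort, 2026). I know of no earlier identification analysis of the same-sex instrument under that model.

**Outline of the paper:** Section 2 sets up the model. Section 3 derives the identified sets and Section 4 their breakdown properties. Section 5 gives numerical examples and Section 6 treats inference. Section 7 classifies general designs and Section 8 concludes. Proofs are in Appendix A and two moment lemmas are in Appendix B.

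## 2 Framework

The population consists of families with at least two children. Let $S_j=1$ if the $j$-th child is, or would be, a boy, and $S_j=0$ otherwise. The instrument is $Z=\mathbf 1\{S_1=S_2\}$, and $D$ indicates a third birth. Let $U$ collect all family characteristics, including a vector $X$ of observed covariates.

**Assumption 1:** Given $U$, the variables $S_1,S_2,\dots$ are independent Bernoulli with a common probability $q=q(U)$.

This replaces instrument independence. It excludes sex-selective abortion, serial dependence and birth-order trends within a family. It also excludes selection into a second birth on the sex of the first child.

**Assumption 2:** $D=D(Z)$, where $D(0)\leq D(1)$ are functions of $U$.

This is the monotonicity condition of Imbens and Angrist (1994). Families are always-takers, compliers or never-takers.

**Assumption 3:** $Y=Y(D)$, with potential outcomes in $[0,1]$. The outcome $Y(0)$ is a function of $U$, and $Y(1)$ is a function of $(U,\ S_1+S_2+S_3,\ S_4,S_5,\dots)$.

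This is weaker than the usual exclusion restriction. In families with three or more children, sex composition may affect the outcome, directly or through later births. Only the order of the first three sexes is excluded.

Let $\mathcal C=\{Z=0,\ D(1)>D(0)\}$. These *untreated compliers* stopped after a boy and a girl, and would have continued after two children of the same sex.

**Assumption 4:** $\pi=\mathbb P(\mathcal C)>0$.

The target parameter is

$$\tau=\mathbb E[Y(1)-Y(0)\mid\mathcal C].$$

It equals the Local Average Treatment Effect (LATE) under the usual independence and exclusion assumptions. For the breakdown analysis I allow an optional bound on the coins.

**Assumption 5:** $|q-\tfrac12|\leq c$ for a given $c\in[0,\tfrac12]$.

The main case is $c=\frac12$, where Assumption 5 is vacuous.

The researcher observes $Y$, $D$, $X$ and the sexes of all children born. Births after the third may follow any rule. Write $a_+=\max\{a,0\}$, $P_{BB}=\mathbb P(S_1=S_2=1)$ and $P_{GG}=\mathbb P(S_1=S_2=0)$.

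## 3 Partial Identification without Independence

### 3.1 First-Stage

Consider families whose first three draws include both sexes. Whatever their coin, the child of the minority sex is equally likely to come first, second or third. In this group $Z$ is therefore randomly assigned with probability $1/3$. Membership in the group is observed whenever $D=1$. This suggests the observable weight

$$\psi=2DZ\,\mathbf 1\{S_3\neq S_1\}-D(1-Z).$$

**Lemma 1.** *Suppose Assumptions 1–3 hold. For every bounded measurable $f$,*

$$\mathbb E[\psi f(Y,X)]=\mathbb E[\mathbf 1_{\mathcal C}\,f(Y(1),X)].$$

*In particular $\pi=\mathbb E[\psi]$. If $\pi>0$, the distribution of $(Y(1),X)$ given $\mathcal C$ is point identified.*

### 3.2 Reduced Form

For untreated families the third draw is missing. Define the following identified functions of $(Y,X)$:

$$p_B=\mathbb P(D=0,\,S_1=S_2=1\mid Y,X),\qquad p_G=\mathbb P(D=0,\,S_1=S_2=0\mid Y,X),$$

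$$p_M=\mathbb P(D=0,\,Z=0\mid Y,X).$$

The unknown is $v=\mathbb P(\mathcal C\mid Y,X)$. Since $Y=Y(0)$ on $\mathcal C$, it determines the distribution of $(Y(0),X)$ given $\mathcal C$. By Lemma 1,

$$\pi\tau=\mathbb E[\psi Y]-\mathbb E[vY].\tag{1}$$

Untreated same-sex families are never-takers. The sexes of never-takers' children cannot be negatively correlated, so never-takers account for at most $2\sqrt{p_Bp_G}$ of $p_M$. The rest must be compliers. Define

$$\ell=\big(p_M-2\sqrt{p_Bp_G}\big)_+,\qquad u_c=p_M-\kappa_c(p_B+p_G),\qquad \kappa_c=\frac{1-4c^2}{1+4c^2}.$$

**Lemma 2.** *Suppose Assumptions 1–5 hold. The sharp identified set for $v$ consists of all functions of $(Y,X)$ that satisfy, almost surely,*

$$\ell\leq v\leq u_c,\qquad \mathbb E[v\mid X]=\mathbb E[\psi\mid X].\tag{2}$$

Sharpness refers to the whole observed distribution. Births after the third therefore add no information about $v$.

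### 3.3 Local Average Treatment Effect

**Theorem 1.** *Suppose Assumptions 1–5 hold.*

*(i) The sharp identified set for $\tau$ is $[\tau^{LB}(c),\tau^{UB}(c)]$, where*

$$\tau^{LB}(c)=\frac1\pi\,\mathbb E\Big[\max_{a\in[0,1]}\mathbb E\big[\psi\cdot(Y-a)-u_c\cdot(Y-a)_++\ell\cdot(a-Y)_+\mid X\big]\Big],$$

$$\tau^{UB}(c)=\frac1\pi\,\mathbb E\Big[\min_{a\in[0,1]}\mathbb E\big[\psi\cdot(Y-a)-\ell\cdot(Y-a)_++u_c\cdot(a-Y)_+\mid X\big]\Big].$$

*(ii) Let $\Delta=2\sqrt{P_{BB}P_{GG}}-\mathbb P(Z=0)$. Even for $c=\frac12$,*

$$\tau^{UB}(c)-\tau^{LB}(c)\ \leq\ \frac{\pi-\mathbb E[\ell]}{\pi}\ \leq\ \frac{\Delta}{\pi}\ \leq\ \frac{\operatorname{Corr}(S_1,S_2)}{\pi}.$$

*(iii) If $q$ is a function of $(Y(0),X)$ among never-takers, then $\mathbb E[\ell]=\pi$ and the identified set is a point.*

Part (iii) locates the source of the ambiguity. Dependence of the coin on untreated outcomes, covariates and compliance type is removed entirely, however strong it is. What remains comes from variation in $q$ among never-takers with the same outcome and covariates. The researcher need not assume that this variation is absent, since the equality $\mathbb E[\ell]=\pi$ involves only the observed distribution.

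### 3.4 Other Complier Groups

The next two results cover the LATE for all compliers, and families that react differently to two boys and to two girls. Both use the usual exclusion restriction, under which $Y=Y(D)$ and both potential outcomes are functions of $U$. The first needs neither the third birth nor the full strength of Assumption 1.

**Proposition 1.** *Suppose the usual exclusion restriction holds, outcomes lie in $[0,1]$, and $\mathbb P(Z=1\mid U)\geq\frac12$. Let $\varepsilon=2\mathbb P(Z=1)-1$. Under Assumption 2, the average effect $t$ for all compliers satisfies*

$$-\varepsilon\,t_+\ \leq\ \mathbb E[(2Z-1)(Y-tD)]\ \leq\ \varepsilon\,\big(1+(-t)_+\big).\tag{3}$$

*So do the average effects for treated and for untreated compliers, whenever they are defined.*

*Suppose instead that $D=d(S_1,S_2)$, where the rule $d$ is a function of $U$ and $d(0,1)=d(1,0)\leq\min\{d(0,0),d(1,1)\}$. Then (3) holds for the average effect among families with $D>d(0,1)$.*

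Assumption 1 implies the condition on $Z$, because $q^2+(1-q)^2\geq\frac12$. The condition also allows positive serial dependence, and probabilities that change between births but stay on one side of $\frac12$.

For binary outcomes, sharp bounds come from a finite convex system.

**Proposition 2.** *Suppose Assumption 1 and the usual exclusion restriction hold, outcomes are binary, and there are no covariates. Let $D=d(S_1,S_2)$, where the rule $d$ is a function of $U$ and lies in any prescribed set. Let the data be $(Y,D,S_1,S_2,DS_3)$, and write $\theta=(d,Y(0),Y(1))$.*

*The sharp identified set for the distribution of $\theta$ consists of the vectors $(x_{\theta0}+3x_{\theta1}+3x_{\theta2}+x_{\theta3})_\theta$ such that*

$$x\geq0,\qquad x_{\theta0}x_{\theta2}\geq x_{\theta1}^2,\qquad x_{\theta1}x_{\theta3}\geq x_{\theta2}^2,$$

*and $\mathbb P(\theta,s_1,s_2,s_3)=x_{\theta,\,s_1+s_2+s_3}$ reproduces the distribution of the data.*

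These are second-order cone constraints, and the LATE is a ratio of linear functions of $x$.

## 4 Breakdown Analysis

Consider the conclusion $\tau\geq\mu$. Among values of $c$ that the data do not refute, its robust region is $\{c:\tau^{LB}(c)\geq\mu\}$. I say that the conclusion has *no breakdown* if $\tau^{LB}(\frac12)\geq\mu$. By Theorem 1(ii), this happens whenever the true effect exceeds $\mu$ by at least $\operatorname{Corr}(S_1,S_2)/\pi$.

For a binary outcome without covariates, the breakdown point is explicit. Let $m_z=\mathbb P(Y=1,D=0,Z=z)$ and $\ell_0=\mathbb E[\ell\cdot(1-Y)]$, and suppose $m_1>0$. By (1) and (2),

$$\tau^{LB}(c)=\frac{\mathbb E[\psi Y]-\min\{\pi-\ell_0,\ m_0-\kappa_cm_1\}}{\pi}.$$

There is no breakdown exactly when $\mathbb E[\psi Y]-\mu\pi\geq\min\{\pi-\ell_0,m_0\}$. Otherwise, put $\kappa^*=(m_0-\mathbb E[\psi Y]+\mu\pi)/m_1$. If $\kappa^*>1$, the robust region is empty. If $\kappa^*\leq1$, it consists of the unrefuted values of $c$ up to

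$$c^*=\frac12\sqrt{\frac{1-\kappa^*}{1+\kappa^*}}.$$

Conclusions of the form $\tau\leq\mu$ follow by replacing $Y$ with $1-Y$.

## 5 Numerical Illustration

I use two artificial populations with a binary outcome. In both, the shares of always-takers, compliers and never-takers are 0.372, 0.060 and 0.568. The mean of $Y(0)$ is 0.6 for compliers and never-takers. The mean of $Y(1)$ is 0.5 for always-takers, and the complier effect is $-2/15\approx-0.133$.

In Design A, $q$ is independent of potential quantities, with $P_{BB}=0.264$ and $P_{GG}=0.242$. The first stage is 0.060 and the reduced form is $-0.008$, as in the application of Picchetti (2025). In Design B, never-takers with $Y(0)=1$ have $q=0.6$ and all other families have $q=0.5$.

| | Wald estimand | Proposition 1 | Theorem 1, $c=\frac12$ |
|---|---|---|---|
| Design A | $-0.133$ | $[-0.407,\ 0.119]$ | $[-0.222,\ -0.001]$ |
| Design B | $0.082$ | $[-0.244,\ 0.588]$ | $\{-0.133\}$ |

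In Design A the negative sign has no breakdown, though only narrowly. In Design B the Wald estimand has the wrong sign and Theorem 1 recovers the effect exactly.

These are not estimates. Whether the sign survives in the census data depends on the joint distribution of employment and the sexes of the first three children.

## 6 Estimation and Inference

**Assumption 6:** The data are an i.i.d. sample of $N$ families.

The bounds involve conditional probabilities and square roots. Valid inference does not require estimating them well, because $2\sqrt{p_Bp_G}\leq sp_B+p_G/s$ for every $s>0$.

Fix $\bar s\geq4$ and choose functions $s(Y,X)\in[1/\bar s,\bar s]$, $\gamma(Y,X)\in\{0,1\}$ and $a(X),a'(X)\in[0,1]$. They may be fitted by any method on an independent sample, on which I condition. Define

$$M=(1-D)(1-Z),\qquad \widetilde M=\gamma\cdot\Big[M-(1-D)\Big(sS_1S_2+\frac{(1-S_1)(1-S_2)}{s}\Big)\Big],$$

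$$L=\psi\cdot(Y-a)-M\cdot(Y-a)_++\widetilde M\cdot(a-Y)_+,$$

$$H=\psi\cdot(Y-a')-\widetilde M\cdot(Y-a')_++M\cdot(a'-Y)_+ .$$

Write $\mathbb E_N$ for the sample mean and let $r_N=\bar s\sqrt{2\log(2/\alpha)/N}$. The confidence interval is

$$CI=\big\{t\in[-1,1]:\ \mathbb E_N[L]-r_N\leq t\,\mathbb E_N[\psi]\leq\mathbb E_N[H]+r_N\big\}.$$

**Theorem 2.** *Suppose Assumptions 1–4 and 6 hold.*

*(i) For every $N$ and every choice of $(s,\gamma,a,a')$, $\mathbb P(\tau\in CI)\geq1-\alpha$.*

*(ii) With probability at least $1-2\alpha$,*

$$CI\subset\Big[\frac{\mathbb E[L]-2r_N}{\pi},\ \frac{\mathbb E[H]+2r_N}{\pi}\Big].$$

*(iii) Some choice gives $\mathbb E[L]\geq\pi\tau^{LB}(\frac12)-1/\bar s$ and $\mathbb E[H]\leq\pi\tau^{UB}(\frac12)+1/\bar s$.*

*(iv) With $\gamma=1$, $a=1$, $a'=0$ and constant $s$,*

$$\mathbb E[H-L]\leq sP_{BB}+P_{GG}/s-\mathbb P(Z=0).$$

*The right side equals $\Delta$ at $s=\sqrt{P_{GG}/P_{BB}}$.*

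With the last choice, the length is of order $(\Delta+N^{-1/2})/\pi$, whatever the dimension of $X$. If all families have the same coin, then $\Delta=0$. The interval then has the usual parametric rate, although its coverage does not rely on a common coin.

## 7 General Instruments from Repeated Draws

Each unit now receives $k\geq2$ observed draws $S=(S_1,\dots,S_k)$ from a finite set $\mathcal A$. They might record the weather in several seasons or the results of repeated applications. Its treatment is $D=T(S)$. The response type $T$ belongs to a prescribed set $\mathcal T$ of maps $d:\mathcal A^k\to\{0,1\}$, which contains the constants $0$ and $1$. The outcome $Y=Y(D)$ is binary.

A *model* is any joint distribution of $(q,T,Y(0),Y(1))$, where $q$ is a probability vector on $\mathcal A$. Given these variables, the draws are i.i.d. from $q$. Write $\mathbb E_q$ for expectation over the draws. The data are $N$ i.i.d. copies of $(S,D,Y)$.

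Fix a probability vector $r$ with positive entries. A *weight* is a function $\omega(d,q)\geq0$, twice continuously differentiable in $q$, with $\omega(d,r)>0$ for some $d$. It defines

$$\tau_\omega=\frac{\mathbb E[\omega(T,q)(Y(1)-Y(0))]}{\mathbb E[\omega(T,q)]}.$$

Fix $\alpha\in(0,\frac14)$. An interval is *honest* if it covers $\tau_\omega$ with probability at least $1-\alpha$ in every model with $\mathbb E[\omega]>0$.

I ask how short an honest interval can be when the instrument is actually valid. Let $P_0$ be any model in which $q\equiv r$ and all values of $(T,Y(0),Y(1))$ have positive probability.

**Definition:** A weight has *order* $j\in\{1,2\}$ if there are a function $\phi$ on $\mathcal A^k$ and a constant $C$ such that

$$\big|\mathbb E_q[\phi]\big|+\big|\mathbb E_q[\phi\,d]-\omega(d,q)\big|\leq C\|q-r\|^j\qquad\text{for all }d\in\mathcal T\text{ and all }q.$$

Order 1 says that $\phi(S)$ is an instrument for $\tau_\omega$ when $q\equiv r$. Order 2 says that this remains true to first order when the odds move. Each condition is a finite system of linear equations in $\phi$.

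**Theorem 3.** *In the setting of this section, let $\sigma^2=\mathbb E\|q-r\|^2$.*

*(i) If $\omega$ has order $j$, there are an honest interval and a constant $C'$ such that, in every model with $\mathbb E[\omega]>0$, the length is at most*

$$C'\,\frac{(\sigma^2+N^{-1/2})^{j/2}}{\mathbb E[\omega]}$$

*with probability at least $1-\alpha$.*

*(ii) If $\omega$ does not have order 2, there is $\delta>0$ such that, for all large $N$, every honest interval has length at least $\delta N^{-1/4}$ with $P_0$-probability at least $\frac12-\alpha$.*

*(iii) If $\omega$ does not have order 1, the same holds with $\delta$ in place of $\delta N^{-1/4}$.*

The optimal rate at $P_0$ is thus $N^{-1/2}$, $N^{-1/4}$ or $1$. It remains to determine whose effects can be learned at the first rate.

Call a function *additive* if it has the form $\sum_{i=1}^kb(s_i)$, with the same $b$ for all draws. Constants are additive. A small change in the odds multiplies the distribution of $S$ by an additive function, to first order. Confounding can therefore imitate an additive first stage. The following algorithm traces the consequences.

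1. Start with $\mathcal T_0=\{0,1\}$.
2. Let $\mathcal L_i$ be the linear span of the products $d\cdot F$, with $d\in\mathcal T_i$ and $F$ additive.
3. Let $\mathcal T_{i+1}$ consist of the types that have a positive coefficient in some nonnegative combination of types belonging to $\mathcal L_i$.

The sets increase, so they stabilize within $|\mathcal T|$ rounds. Call the types in the final set *fragile*. Each round requires only linear programs, and the result does not depend on $r$. The iteration resembles facial reduction in convex programming (Borwein and Wolkowicz, 1981).

**Theorem 4.** *In the setting of this section:*

*(i) Every weight of order 2 has $\omega(d,r)=0$ for all fragile $d$.*

*(ii) If some type is not fragile, there is a weight of order 2 with $\omega(d,q)>0$ for every non-fragile $d$ and every $q$.*

**Binary instruments.** Let $\mathcal T=\{0,1,f\}$, where $Z=f(S)$ is any nonconstant binary instrument. A nonconstant additive function takes at least $k+1\geq3$ values, so $f$ is not additive. Compliers are never fragile.

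**Sex-specific preferences.** Let $k=2$, and allow compliers who respond to two boys, to two girls, or to both. The contrast $F(1,1)+F(0,0)-F(1,0)-F(0,1)$ vanishes on additive functions and is positive on all three types. None of them is fragile.

**Count instruments.** Let the draws be binary and let the nonconstant types be $\mathbf 1\{\sum_is_i\geq j\}$ for $j=1,\dots,k$. Monotonicity holds, and comparing adjacent counts shows that each group's LATE has order 1. But the types sum to the additive function $\sum_is_i$, so all are fragile. The optimal rate for each LATE is $N^{-1/4}$.

**Several rounds.** Take binary draws, $k=2$ and $\mathcal T=\{0,1,s_1,s_2,\mathbf 1\{s_1=s_2\}\}$. The first round adds only $s_1$ and $s_2$. Then $\mathcal L_1$ contains $1$, $s_1$, $s_2$ and $s_1s_2$, so the second round makes the same-sex type fragile as well.

## 8 Conclusion

When an instrument is built from draws that are i.i.d. within units, the dependence among the draws limits how confounded it can be. For same-sex siblings, under monotonicity and exclusion, this gives sharp bounds on a complier effect with no sensitivity parameter. For finite designs with binary outcomes, the response types determine whether dropping independence preserves the parametric rate.

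The results rest on the repeated-draw model, which must be defended in each application. I have not applied them to microdata. The same-sex bounds require only one variable beyond those in the usual analysis, the sex of the third child.

## Appendix A

### Proof of Lemma 1

Let $F=f(Y(1),X)$. By Assumptions 1 and 3, $\mathbb E[F\mid U,S_1,S_2,S_3]$ depends on the three draws only through their sum. Call it $F_j$ when the sum is $j$, and put

$$G=q^2(1-q)F_2+q(1-q)^2F_1 .$$

The event $\{Z=1,S_3\neq S_1\}$ consists of the sequences $110$ and $001$. The event $\{Z=0\}$ consists of $101$, $011$, $100$ and $010$. Hence

$$\mathbb E[Z\,\mathbf 1\{S_3\neq S_1\}F\mid U]=G,\qquad \mathbb E[(1-Z)F\mid U]=2G .$$

The weight $\psi$ vanishes unless $D=1$, in which case $Y=Y(1)$. Therefore

$$\mathbb E[\psi f(Y,X)\mid U]=2G\,D(1)-2G\,D(0)=\mathbb E[\mathbf 1_{\mathcal C}F\mid U].$$

Taking expectations proves the lemma. ∎

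### Proof of Lemma 2

*Necessity.* Lemma 1, applied to functions of $X$, gives $\mathbb E[v\mid X]=\mathbb E[\psi\mid X]$.

Consider the distribution of $(Y(0),X,q)$ restricted to never-takers. Since $Y=Y(0)$ for them, it can be written as $P_{Y,X}(dy,dx)\,\nu_{y,x}(dq)$, where the $\nu_{y,x}$ are finite measures on $[\frac12-c,\frac12+c]$. Untreated families with $Z=1$ are never-takers. Those with $Z=0$ are never-takers or belong to $\mathcal C$. Assumption 1 then gives

$$(p_B,\ p_M-v,\ p_G)=\int\big(q^2,\ 2q(1-q),\ (1-q)^2\big)\,\nu_{Y,X}(dq).\tag{4}$$

Lemma 3 in Appendix B and $v\geq0$ imply $\ell\leq v\leq u_c$.

*Sufficiency.* Let $\tilde v$ satisfy (2). I modify the true population in two ways.

First, keep all always-takers and compliers, with their covariates, coins, fertility rules and treated outcomes. Redraw each complier's $Y(0)$, independently of everything else given $X=x$, from

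$$\frac{\tilde v(y,x)\,P_{Y|X}(dy\mid x)}{\mathbb E[\psi\mid X=x]},$$

and include the new value in $U$. Where the denominator is zero, $\tilde v$ and $\mathbb P(\mathcal C\mid X)$ both vanish, and no change is needed.

Second, replace the never-takers. By (2) and Lemma 3, there are measures $\tilde\nu_{y,x}$ on $[\frac12-c,\frac12+c]$, measurable in $(y,x)$, that satisfy (4) with $\tilde v$ in place of $v$. Give the new never-takers the distribution $P_{Y,X}(dy,dx)\,\tilde\nu_{y,x}(dq)$ for $(Y(0),X,q)$, and set their $Y(1)$ to zero. Their total mass is

$$\mathbb E[p_B+p_M-\tilde v+p_G]=\mathbb P(D=0)-\pi,$$

which is the original mass of never-takers.

With draws generated as in Assumption 1, the new population satisfies Assumptions 1–5. Nothing observed on $\{D=1\}$ has changed. On $\{D=0\}$, the sequences $11$ and $00$ have densities $p_B$ and $p_G$ with respect to $P_{Y,X}$. Each mixed sequence has density $\frac12(p_M-\tilde v)+\frac12\tilde v=\frac12p_M$, as it does in the true population. The observed distribution is therefore the same, and $\mathbb P(\mathcal C\mid Y,X)=\tilde v$ in the new population. ∎

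### Proof of Theorem 1

(i) By (1) and Lemma 2, the identified set is an affine image of the convex set (2), so it is an interval. For any $v$ satisfying (2) and any $a\in[0,1]$,

$$\mathbb E[(\psi-v)Y\mid X]=\mathbb E\big[\psi\cdot(Y-a)-v\cdot(Y-a)_++v\cdot(a-Y)_+\mid X\big].\tag{5}$$

Using $\ell\leq v\leq u_c$ in (5) shows that the interval lies inside $[\tau^{LB}(c),\tau^{UB}(c)]$.

To attain the lower bound, let $\lambda(X)=\mathbb E[\psi-\ell\mid X]$. Since the true $v$ satisfies (2), we have $0\leq\lambda(X)\leq\mathbb E[u_c-\ell\mid X]$. Let $a(X)$ be the smallest $a\in[0,1]$ with

$$\mathbb E[(u_c-\ell)\mathbf 1\{Y>a\}\mid X]\leq\lambda(X).$$

Then $\mathbb E[(u_c-\ell)\mathbf 1\{Y\geq a(X)\}\mid X]\geq\lambda(X)$. So for some measurable $\eta(X)\in[0,1]$, the function

$$v=\ell+(u_c-\ell)\big(\mathbf 1\{Y>a(X)\}+\eta(X)\mathbf 1\{Y=a(X)\}\big)$$

satisfies (2). It equals $u_c$ above $a(X)$ and $\ell$ below, so by (5) it attains $\tau^{LB}(c)$. Filling from the lowest outcomes instead attains $\tau^{UB}(c)$.

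(ii) Every $v$ in (2) has $0\leq\mathbb E[(v-\ell)Y]\leq\pi-\mathbb E[\ell]$, which gives the first inequality.

For the true $v$ and any constant $s>0$, equation (4) gives

$$\begin{aligned}\pi-\mathbb E\Big[p_M-sp_B-\frac{p_G}{s}\Big]&=\mathbb E\Big[\mathbf 1\{D(1)=0\}\Big(\sqrt s\,q-\frac{1-q}{\sqrt s}\Big)^2\Big]\\&\leq sP_{BB}+\frac{P_{GG}}{s}-\mathbb P(Z=0).\end{aligned}\tag{6}$$

The last step drops the indicator. Assumption 4 implies $P_{BB},P_{GG}>0$. Since $\ell\geq p_M-sp_B-p_G/s$, the choice $s=\sqrt{P_{GG}/P_{BB}}$ proves the second inequality.

For the third, let $R=\sqrt{P_{BB}P_{GG}}$, $m=\frac12\mathbb P(Z=0)$ and $p=\mathbb P(S_1=1)$. Then $\operatorname{Cov}(S_1,S_2)=R^2-m^2\geq0$ and $R+m\leq\frac12$. Hence

$$p(1-p)=m+(R-m)(R+m)\leq\tfrac12(R+m).$$

It follows that $\operatorname{Corr}(S_1,S_2)\geq2(R-m)=\Delta$.

(iii) Each $\nu_{y,x}$ in (4) is now concentrated on one point. Thus $p_M-v=2\sqrt{p_Bp_G}$, so $v=\ell$ and $\mathbb E[\ell]=\pi$. Part (ii) completes the proof. ∎

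### Proof of Proposition 1

Let $e=\mathbb P(Z=1\mid U)$ and $R_z=Y(D(z))-tD(z)$. Both $R_0$ and $R_1$ lie in $[-t_+,\,1+(-t)_+]$. For $w\in\{\frac12,\ e,\ 1-e\}$,

$$\mathbb E[(2Z-1)(Y-tD)]=\mathbb E[w(R_1-R_0)]+\mathbb E[(e-w)R_1+(w-1+e)R_0].$$

The first term vanishes when $t$ is the effect for all, treated or untreated compliers, respectively. The coefficients in the second term are nonnegative because $e\geq\frac12$. Their sum is $2e-1$, which has mean $\varepsilon$. This gives (3).

For the last claim, let $D_0=d(0,1)$ and $R_0=Y(D_0)-tD_0$. The difference $Y-tD-R_0=(D-D_0)(Y(1)-Y(0)-t)$ vanishes when $Z=0$. It has mean zero when $t$ is the stated effect. Hence $\mathbb E[(2Z-1)(Y-tD)]=\mathbb E[(2e-1)R_0]$, and (3) follows. ∎

### Proof of Proposition 2

In any population, $x_{\theta j}=\mathbb E[\mathbf 1\{\text{type}=\theta\}\,q^j(1-q)^{3-j}]$ is the probability of $\theta$ together with any given sequence having $j$ boys. It satisfies the inequalities by Lemma 4.

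Conversely, given such an $x$, Lemma 4 supplies a measure for $q$ within each $\theta$. Together these define a population that satisfies the assumptions and generates the data. Summing over the eight sequences gives the probability of $\theta$. ∎

### Proof of Theorem 2

We have

$$\mathbb E[\widetilde M\mid Y,X]=\gamma\cdot(p_M-sp_B-p_G/s)\leq\ell\leq v\leq p_M=\mathbb E[M\mid Y,X].$$

By (1) and (5), $\mathbb E[L]\leq\pi\tau\leq\mathbb E[H]$.

For $|t|\leq1$, the variables $L-t\psi$ and $H-t\psi$ are bounded in absolute value by $4$ when $D=1$, and by $\bar s$ when $D=0$. By Hoeffding's inequality, a deviation of either sample mean by more than $r_N$ in a given direction has probability at most $\alpha/2$.

(i) Apply this at $t=\tau$ to upward deviations of $L-t\psi$ and downward deviations of $H-t\psi$.

(ii) Apply it at $t=\pm1$ in the opposite directions. The deviations are affine in $t$, so the four bounds extend to all $t\in[-1,1]$. On that event every $t\in CI$ satisfies $\mathbb E[L]-2r_N\leq t\pi\leq\mathbb E[H]+2r_N$.

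(iii) Let $s$ be $\sqrt{p_G/p_B}$ truncated to $[1/\bar s,\bar s]$, with $s=1$ if $p_B=p_G=0$. Then $sp_B+p_G/s\leq2\sqrt{p_Bp_G}+1/\bar s$. Taking $\gamma=\mathbf 1\{p_M>sp_B+p_G/s\}$ gives $\mathbb E[\widetilde M\mid Y,X]\geq\ell-1/\bar s$. Let $a$ and $a'$ be the optimal thresholds in Theorem 1 for $c=\frac12$, where $u_c=p_M$.

(iv) Here $H-L=\psi-\widetilde M$, and the claim is (6). ∎

### Proof of Theorem 3

(i) Given the latent variables, the mean of $\phi(S)(Y-tD)$ is

$$Y(0)\,\mathbb E_q[\phi]+(Y(1)-Y(0)-t)\,\mathbb E_q[\phi T].$$

The definition of order and Jensen's inequality give, for $|t|\leq1$,

$$\big|\mathbb E[\phi(S)(Y-tD)]-(\tau_\omega-t)\,\mathbb E[\omega]\big|\leq2C\sigma^j.\tag{7}$$

The bounded observable variable

$$V=\sum_{a\in\mathcal A}(\mathbf 1\{S_1=a\}-r_a)(\mathbf 1\{S_2=a\}-r_a)$$

has mean $\sigma^2$. By Hoeffding's inequality, there is $\epsilon_N=C_0N^{-1/2}$ such that, in every model, the sample means of $\phi Y$, $\phi D$ and $V$ are all within $\epsilon_N$ of their expectations with probability at least $1-\alpha$. Use the interval

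$$\Big\{t\in[-1,1]:\ \big|\mathbb E_N[\phi(S)(Y-tD)]\big|\leq2C\,(\mathbb E_N[V]+\epsilon_N)_+^{j/2}+2\epsilon_N\Big\}.$$

On that event, (7) shows that it contains $\tau_\omega$. It also shows that each of its points satisfies

$$|t-\tau_\omega|\,\mathbb E[\omega]\leq4C(\sigma^2+2\epsilon_N)^{j/2}+4\epsilon_N .$$

(ii) and (iii). Suppose a model has a sample distribution within total variation $\frac12-\alpha$ of that under $P_0$. An honest interval then contains both values of $\tau_\omega$ with $P_0$-probability at least $\frac12-\alpha$. It suffices to construct such a model with a distant value of $\tau_\omega$.

If $\omega(1,r)>0$, change $Y(0)$ from $0$ to $1$ for some always-takers. This moves $\tau_\omega$ and leaves the observed distribution unchanged, which proves both claims. Suppose then that $\omega(1,r)=0$. Since $\omega\geq0$ and $r$ is interior, the derivative of $\omega(1,\cdot)$ also vanishes at $r$.

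Write $p_q(s)=\prod_iq_{s_i}$. Let $\xi=(\beta_d,z_d)_{d\in\mathcal T}$, where $\beta_d$ is a real number and $z_d\in\mathbb R^{\mathcal A}$ has entries that sum to zero. Let $\partial_z$ denote the derivative in $q$ in direction $z$, evaluated at $r$. Define the linear maps

$$\Lambda(\xi)(s)=\sum_dd(s)\big[\beta_d\,p_r(s)+\partial_{z_d}p_q(s)\big],\qquad \lambda(\xi)=\sum_d\big[\beta_d\,\omega(d,r)+\partial_{z_d}\omega(d,q)\big].$$

If $\lambda$ vanishes on the kernel of $\Lambda$, then $\lambda(\xi)=\sum_s\phi(s)\Lambda(\xi)(s)$ for some $\phi$. In that case $\mathbb E_q[\phi d]$ and $\omega(d,q)$ have the same value and derivative at $r$ for every $d$. Taking $d=1$ shows that $\mathbb E_q[\phi]$ has value and derivative zero there. By Taylor's theorem, $\omega$ has order 2. So under the hypothesis of (ii), there is $\xi$ with $\Lambda(\xi)=0$ and $\lambda(\xi)\neq0$.

Let $n_{dy}>0$ be the $P_0$-probability of the cell $(T,Y(0),Y(1))=(d,0,y)$. For small $h$, define a model $P_h$ as follows.

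- Cell $(d,0,1)$ has mass $n_{d1}+h\beta_d$ and $q=r+hz_d/n_{d1}$.
- Cell $(d,0,0)$ has mass $n_{d0}-h\beta_d$ and $q=r-hz_d/n_{d0}$.
- All other cells are unchanged.

For any twice continuously differentiable $g$, the product of a cell's mass and $g(q)$ changes by $\pm h[\beta_dg(r)+\partial_{z_d}g]+O(h^2)$. The sign is positive for $(d,0,1)$ and negative for $(d,0,0)$.

The probabilities of $(S,D,Y)=(s,1,1)$ and $(s,1,0)$ therefore change by $\pm h\Lambda(\xi)(s)+O(h^2)=O(h^2)$. On $\{D=0\}$ the first-order changes cancel, because both cells have $Y(0)=0$. They also cancel in $\mathbb E[\omega]$. The numerator of $\tau_\omega$ changes by $h\lambda(\xi)+O(h^2)$.

Every value of $(S,D,Y)$ has positive probability under $P_0$. The chi-squared divergence for one observation is thus $O(h^4)$. Taking $h$ to be a sufficiently small multiple of $N^{-1/4}$ makes the total variation between the samples at most $\frac12-\alpha$. Meanwhile $\tau_\omega$ moves by at least a fixed multiple of $N^{-1/4}$. This proves (ii).

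For (iii), repeat the argument with all $z_d=0$. If $\lambda$ vanishes on the kernel of the restricted $\Lambda$, the values match at $r$ and $\omega$ has order 1. Otherwise $P_h$, for a fixed small $h$, has exactly the observed distribution of $P_0$ and a different $\tau_\omega$. ∎

### Proof of Theorem 4

Use the inner product $\langle F,G\rangle=\mathbb E_r[FG]$. For any function $G$ on $\mathcal A^k$,

$$\partial_z\mathbb E_q[G]=\Big\langle G,\ \sum_i z_{S_i}/r_{S_i}\Big\rangle .$$

The functions in the second argument, together with the constants, span the additive functions. Hence

$$\mathbb E_q[G]=O(\|q-r\|^2)\quad\text{if and only if $G$ is orthogonal to all additive functions.}\tag{8}$$

(i) Let $\omega$ have order 2 with function $\phi$, so that $\omega(d,r)=\langle\phi,d\rangle$. This is zero on $\mathcal T_0$.

Suppose it is zero on $\mathcal T_i$. For $d\in\mathcal T_i$, the point $r$ is an interior minimum of $\omega(d,\cdot)$. Thus $\omega(d,q)$, and with it $\mathbb E_q[\phi d]$, is $O(\|q-r\|^2)$. By (8), $\phi$ is orthogonal to $\mathcal L_i$.

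If $\sum_d\beta_dd\in\mathcal L_i$ with all $\beta_d\geq0$, then $\sum_d\beta_d\,\omega(d,r)=0$. So $\omega(d,r)=0$ whenever $\beta_d>0$. The weight therefore vanishes on $\mathcal T_{i+1}$, and induction proves the claim.

(ii) Let $\mathcal L$ be the final space. The convex hull of the non-fragile types does not meet $\mathcal L$, since otherwise the algorithm would add a type. Project this hull onto the orthogonal complement of $\mathcal L$, and let $\phi$ be the point of smallest norm in the image. Then $\phi\neq0$, $\phi$ is orthogonal to $\mathcal L$, and $\langle\phi,d\rangle\geq\langle\phi,\phi\rangle>0$ for every non-fragile $d$.

Put $g_d(q)=\mathbb E_q[\phi d]$. For fragile $d$, including $d=1$, equation (8) gives $g_d(q)=O(\|q-r\|^2)$. Set $\omega(d,\cdot)=0$ for these types. For the others, set

$$\omega(d,q)=g_d(r)\exp\Big(\frac{g_d(q)}{g_d(r)}-1\Big).$$

This is smooth and positive, and it has the same value and derivative as $g_d$ at $r$. Hence $\omega$ has order 2. ∎

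## Appendix B

The following are elementary cases of the classical moment problem on an interval.

**Lemma 3.** *A nonnegative vector $(b,n,g)$ equals $\int(q^2,\,2q(1-q),\,(1-q)^2)\,d\nu$ for a finite measure $\nu$ on $[\frac12-c,\frac12+c]$ if and only if*

$$\kappa_c(b+g)\leq n\leq2\sqrt{bg}.$$

*The measure can be chosen measurably in $(b,n,g)$.*

**Proof.** Put $\delta=q-\frac12$. The representation is equivalent to $\int\delta^j\,d\nu=\mu_j$ for $j=0,1,2$, where

$$\mu_0=b+n+g,\qquad\mu_1=\frac{b-g}{2},\qquad\mu_2=\frac{b+g-n}{4}.$$

The two inequalities are equivalent to $\mu_2\leq c^2\mu_0$ and $\mu_1^2\leq\mu_0\mu_2$. They are necessary by the support restriction and the Cauchy–Schwarz inequality.

Conversely, suppose they hold. If $\mu_2=0$, put mass $\mu_0$ at $\delta=0$. Otherwise let $\rho=\sqrt{\mu_2/\mu_0}\leq c$, and put the nonnegative masses $\frac12(\mu_0\pm\mu_1/\rho)$ at $\delta=\pm\rho$. ∎

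**Lemma 4.** *A nonnegative vector $(x_0,\dots,x_3)$ satisfies $x_j=\int q^j(1-q)^{3-j}\,d\nu$ for a finite measure $\nu$ on $[0,1]$ if and only if $x_0x_2\geq x_1^2$ and $x_1x_3\geq x_2^2$.*

**Proof.** Necessity is the Cauchy–Schwarz inequality.

For sufficiency, the inequalities force $x_1$ and $x_2$ to be both zero or both positive. If they are zero, put masses $x_0$ and $x_3$ at $0$ and $1$. Otherwise, place an atom at $q=x_2/(x_1+x_2)$ with the mass that matches $x_1$ and $x_2$. It contributes $x_1^2/x_2\leq x_0$ and $x_2^2/x_1\leq x_3$ to the other two coordinates. Atoms at $0$ and $1$ supply the remainder. ∎
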